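# Critic features versus constraint violation in discounted Markov decision processes when the initial distribution is seen only through the critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actor–critic algorithm for a discounted cost problem with $N$ inequality constraints can evaluate the constraints by averaging a linear critic over the initial distribution. It then sees that distribution only through the means of its $m$ features. We determine how well such algorithms can meet the true constraints when the features may be tailored to the model but not to the initial distribution. For $m\ge N^4$, the best worst-case factor by which the constraints can be guaranteed is $\Theta(1+N/\ln m)$. For large $N$ and small $\epsilon$, the factor $1+\epsilon$ takes $(1/\epsilon)^{\Theta(N)}$ features. The lower bounds hold for every choice of features and every policy class, even with a known model. The matching upper bound uses mixtures of stationary policies, and we give a weaker, model-dependent one for a single stationary policy. The factor remains $\Omega(N/(R^2\ln(mN)))$ when the features are chosen in $R$ adaptive rounds by a deterministic rule.

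*Keywords:* Constrained Markov decision processes; Discounted cost; Actor–critic algorithms; Function approximation; Lower bounds

## 1. Introduction

We study how large the critic of an actor–critic algorithm must be if the algorithm is to respect the constraints of a constrained Markov decision process (C-MDP) [1]. Borkar [2] gave such an algorithm for average costs, one constraint and a look-up table. Bhatnagar [3] treated discounted costs, multiple constraints and function approximation. That algorithm estimates value functions by temporal difference (TD) learning and uses the estimates to update a policy parameter and a vector of Lagrange multipliers. The main result of [3] is almost sure convergence to a locally optimal policy.

Recursions of this kind work with the costs as the critic evaluates them. One would like to strengthen the conclusion of [3] by choosing the features so well that the limiting policy satisfies the true constraints, at least approximately. For average costs, compatible features [4,5] remove the effect of critic error on the policy gradient. Prashanth and Ghavamzadeh [6] explain the difficulty of carrying that approach over to discounted costs.

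We show that no small feature set, chosen without reference to the initial distribution, gives such a guarantee. A linear critic with $m$ features retains only $m$ averages of that distribution. We construct models with $N$ constraints in which, *whatever the features*, there are strictly feasible initial distributions that have the same averages and need incompatible policies. Every policy violates a constraint for one of them by a factor $\Omega(N/\ln(mN))$. For comparison, the factor $N$ needs no features at all. For $m\ge N^4$ we give features that match the lower bound up to a constant, provided that mixtures of policies are allowed.

The obstruction needs all three respects in which [3] goes beyond [2]. A look-up table retains the whole initial distribution. With one constraint, a single policy is feasible whenever any policy is. With average costs and irreducible chains, as in [2,7], the initial distribution is irrelevant.

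Later guarantees for C-MDPs with function approximation, such as [8,9], take a small approximation error as a hypothesis. The lower bounds of [10,11] count samples, for a prescribed representation or a look-up table. A rank argument in [12] shows that exact forward–backward representations need full dimension. Our lower bounds let the designer choose the features, allow any use of the resulting averages, and tolerate large errors. To our knowledge they are the first of this kind for C-MDPs.

The closest techniques come from other fields. Dagan and Feldman [13] prove stretched-exponential lower bounds for non-adaptive statistical queries with inexact answers, with consequences for convex optimization. In our problem the answers are exact real numbers, and we find the exponent up to a constant. Hiding one useful choice among many that look alike, and nesting this construction, are ideas from the communication complexity of markets [14–16]. Assadi's construction [16] is the nearest to ours. Our use of Bessel's inequality follows [17]. The upper bound combines random covering [18] with the classical mixing of Lagrangian solutions [19].

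Section 2 sets up the problem and Section 3 states the results. The proofs are in Section 4, and Section 5 concludes.

## 2. The framework and the feature selection problem

A *model* consists of a finite state space $S$, finite action sets, transition probabilities $p(i,a,j)$, a discount factor $\gamma\in(0,1)$, costs $g_k(i,a)\ge0$ and bounds $\alpha_k>0$, for $k=1,\dots,N$. We take $N\ge2$. The initial distribution $\beta$ is not part of the model. All our examples satisfy the following requirement of [3]. The upper bounds do not need it.

**Assumption 1.** Every stationary randomized policy (SRP) induces an irreducible chain.

A *policy* may be randomized and history dependent. In particular it may be a *mixture*, which draws one policy from a list at time zero and follows it. With states $X_n$ and actions $Z_n$, put

$$W_k^\pi(i)=E\Big[\sum_{n\ge0}\gamma^n g_k(X_n,Z_n)\,\Big|\,X_0=i,\pi\Big],\qquad S_k^\beta(\pi)=\sum_i\beta(i)W_k^\pi(i).$$

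For $\rho\ge1$, we call $\pi$ *$\rho$-feasible* for $\beta$ if

$$S_k^\beta(\pi)\le\rho\,\alpha_k,\qquad k=1,\dots,N. \tag{1}$$

We call $\beta$ *feasible* if some SRP satisfies (1) with $\rho=1$, and *strictly feasible* if it does so with strict inequalities. The objective plays no role below, since even a local optimum of a constrained problem has to be feasible. A policy that is optimal from every state for the cost $\sum_k g_k/\alpha_k$ is $N$-feasible for every feasible $\beta$.

Let $f:S\to\mathbb R^m$ be a feature map and write $\beta f=\sum_i\beta(i)f(i)$. A linear critic replaces $W_k^\pi(i)$ by $v_k^\top f(i)$, and hence $S_k^\beta(\pi)$ by $v_k^\top\beta f$. If the simulations start from states fixed in advance, then $\beta$ enters the actor and multiplier recursions only through $\beta f$. This leads to the following definition.

**Definition 1.** The map $f$ is *$\rho$-adequate* if, for each $z\in\mathbb R^m$, some policy is $\rho$-feasible for all feasible $\beta$ with $\beta f=z$. We denote by $m^*(N,\rho)$ the least $m$ such that every model with $N$ constraints has a $\rho$-adequate map of dimension $m$.

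The features may depend on the whole model, and the policy may be any function of the model and $z$. Algorithms with further access to $\beta$, for instance through restarts, fall outside the definition. So do features designed for one particular $\beta$.

## 3. The main results

The lower bounds hold for every $\gamma\in(0,1)$. We have not optimized the constants.

**Theorem 1.** *Let $m\ge1$ and $1\le\rho\le N/(7000\ln(mN))$. There is a model with $N$ constraints, costs in $\{0,1\}$ and $(mN)^{O(\ln 2\rho)}$ states that has the following property. For every $f:S\to\mathbb R^m$ there is a finite family of strictly feasible distributions, all with the same $\beta f$, such that no policy is $\rho$-feasible for more than two thirds of them.*

The output of an algorithm that sees only $\beta f$ has the same law throughout this family. For some member it therefore fails to be $\rho$-feasible with probability at least $1/3$, whatever the actor, the step sizes or the running time.

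For small violations the critic can be forced to be a fixed fraction of a look-up table. This happens even when $\beta$ is well covered by the stationary distribution $d^\pi$ under which a TD critic is trained.

**Theorem 2.** *Let $N\ge4$, $n=\lfloor N/2\rfloor-1$ and $0<\epsilon\le10^{-4}$. There is a model with $N$ constraints and $|S|\ge(342\epsilon)^{-n/2}$ that has the following property. For every $f$ of dimension $m\le\epsilon^2|S|/12$ there are strictly feasible $\beta_+,\beta_-$ with $\beta_+f=\beta_-f$ such that no policy is $(1+\epsilon)$-feasible for both. Moreover, $\sum_i\beta_\pm(i)^2/d^\pi(i)\le3$ for every SRP $\pi$.*

We next allow feature adaptation and nonlinear critics. In round $r$, an *$R$-round scheme* chooses maps $f_r:S\to\mathbb R^m$ and $\phi_r:S\to\{0,1\}^m$ as a deterministic function of the model and the earlier answers. It is told $\beta f_r$ and the law of $\phi_r$ under $\beta$. That law determines the mean of every critic built on the encoding $\phi_r$.

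**Theorem 3.** *Let $m,R\ge1$ and $1\le\rho\le N/(16000R^2\ln(mN))$. There is a model with $N$ constraints and costs in $\{0,1\}$ that has the following property. For every $R$-round scheme there is a finite family of strictly feasible distributions, all giving the same answers, such that no policy is $\rho$-feasible for more than a fraction $1/N$ of them.*

Here the state space is much larger than in Theorem 1. It has to exceed $2^m$, since otherwise $\phi_1$ could identify the state.

**Theorem 4.** *Consider any model with $N$ constraints.*

*(a) For each $\rho>1$ there is a $\rho$-adequate map of dimension at most $3N^3(\rho/(\rho-1))^N$. The policies used are mixtures of stationary deterministic policies.*

*(b) Suppose that each state has at most $A$ actions, where $A\ge2$, and that $g_k\le(1-\gamma)B\alpha_k$ for all $k$, where $B\ge1$. For an integer $r\ge1$, let $L=\lceil8rB^2(1-\gamma)^{-2}\ln A\rceil$. There is a $(2+N/r)$-adequate map of dimension at most $N(2NL)^r$ for which the policies used are SRPs.*

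In our examples the transitions do not depend on the actions. In such models a mixture of SRPs has the same costs as their statewise average, so SRPs already attain (a).

**Corollary 1.** *There is an absolute constant $K$ such that, for $N\ge K$ and $1<\rho\le N/(K\ln N)$,*

$$\ln m^*(N,\rho)=\Theta\Big(N\ln\frac{\rho}{\rho-1}\Big).$$

*For $m\ge N^4$, the infimum of the factors $\rho$ with $m^*(N,\rho)\le m$ is $\Theta(1+N/\ln m)$. All implied constants are absolute.*

## 4. The proofs

We write $\mathrm{TV}$ for total variation distance. Constraints that a construction does not use have zero cost.

### 4.1. A class of models

Fix a distribution $\nu$ of full support and a number $\omega\in(0,\gamma]$. Put $\kappa=\omega(1-\gamma)/(\gamma(1-\omega))\in(0,1]$. At each step, whatever the action, the state is redrawn from $\nu$ with probability $\kappa$ and is otherwise unchanged. Assumption 1 holds, and $d^\pi=\nu$. Define the *load* of an SRP by

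$$\ell_k(\beta,\pi)=\sum_{i,a}\beta(i)\pi(i,a)g_k(i,a).$$

**Lemma 1.** *Every SRP $\pi$ satisfies*

$$(1-\gamma)S_k^\beta(\pi)=(1-\omega)\ell_k(\beta,\pi)+\omega\,\ell_k(\nu,\pi).$$

*For every policy $\pi$ there is an SRP $\bar\pi$ such that $(1-\gamma)S_k^\beta(\pi)\ge(1-\omega)\ell_k(\beta,\bar\pi)$ for all $\beta$ and $k$.*

**Proof.** Let $E_n$ be the event that there has been no redraw by time $n$. Then $(1-\gamma)\sum_n\gamma^nP(E_n)=1-\omega$. On $E_n$ we have $X_n=X_0$, and given its complement $X_n$ has law $\nu$. This gives the identity. For the inequality, take

$$\bar\pi(i,a)=\frac{1-\gamma}{1-\omega}\sum_n\gamma^nP(E_n,\,Z_n=a\mid X_0=i,\pi)$$

and discard the non-negative costs incurred from the first redraw onwards. □

### 4.2. The hidden path construction

Fix integers $D\ge2$ and $q=\lceil80D\rho\rceil$. For $r=1,\dots,D$, let $\mathcal C_r\subset\{0,1\}^{u_r}$ be a code whose distinct words differ in at least $u_r/4$ places. Such codes exist with at least $e^{u_r/8}$ words. Indeed, by Hoeffding's inequality, each word chosen greedily excludes at most a fraction $e^{-u_r/8}$ of the cube.

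The actions are the paths $a=(a_1,\dots,a_D)\in\mathcal C_1\times\dots\times\mathcal C_D$. A *node* of level $r$ is a prefix $a_{<r}=(a_1,\dots,a_{r-1})$. A *frame* of level $r$ is an array of entries $x(j,b)\in\mathbb Z_q$, with $1\le j\le u_r$ and $b\in\{0,1\}$. A word $c$ selects from it the vector $x[c]=(x(j,c_j))_j$. The complementary word $\bar c$ selects the remaining entries.

A state $i$ assigns a frame $i_v$ to each node $v$. We use two state spaces, each with the uniform distribution $\nu$.

* The *large* space consists of all assignments.
* The *small* space has $D=2$, $u_1=u$, $u_2=1$ and $\mathcal C_2=\{0,1\}$. A state is a pair $(x,y)$, where $x$ is the root frame and $y=(y_0,\dots,y_u)\in(\mathbb Z_q^2)^{u+1}$. The frame at node $c\in\mathcal C_1$ is $i_c=y_0+\sum_jc_jy_j$.

In both spaces, the frames along any fixed path are independent and uniform under $\nu$. In the small space the frames $i_c$ are also pairwise independent: for $c\ne c'$, the difference $i_c-i_{c'}$ is uniform and does not involve $y_0$.

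There is one constraint for each triple $(r,j,s)$ with $j\le u_r$ and $s\in\mathbb Z_q$, so we need $q\sum_ru_r\le N$. In state $i$, action $a$ costs one on $(r,j,s)$ if the $j$th entry of $i_{a_{<r}}[a_r]$ is $s$, and zero otherwise. The transitions are those of Section 4.1, with

$$\omega=\min\{\gamma,1/(2q)\},\qquad \alpha_k=\frac{3}{q(1-\gamma)}.$$

Draw a state $X\sim\nu$ and an independent uniform path $C$. Define

$$Y_r=X_{C_{<r}}[C_r],\qquad T_r=X_{C_{<r}}[\bar C_r].$$

The variables $C,Y_1,\dots,Y_D,T_1,\dots,T_D$ are independent and uniform. We call $T_r$ the $r$th *key*, and write $\nu_{t_1,\dots,t_r}$ for the law of $X$ given the first $r$ keys. Given the keys, the path $C$ spreads its cost evenly. A path that first leaves $C$ at level $r$ puts cost on the few constraints named by the $r$th key.

**Lemma 2.** *Fix $t_1,\dots,t_{D-1}$. For each $t_D$ in some set, let $\beta_{t_D}$ satisfy $\mathrm{TV}(\beta_{t_D},\nu_t)\le1/q$, where $t=(t_1,\dots,t_D)$. Then each $\beta_{t_D}$ is strictly feasible, and any policy is $\rho$-feasible for at most $4q^{u_D}/(3|\mathcal C_D|)$ of them.*

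**Proof.** Consider the SRP that in state $i$ draws its action from the law of $C$ given $X=i$ and $T=t$, and acts arbitrarily where $\nu_t(i)=0$. Under $\nu_t$, its load on $(r,j,s)$ is $P(Y_{r,j}=s\mid T=t)=1/q$. Under $\beta_{t_D}$ its loads are thus at most $2/q$. Since $2/q+\omega<3/q$, Lemma 1 gives strict feasibility.

Now fix a policy $\pi$, and draw $Z$ from $\bar\pi(X,\cdot)$ using fresh randomness. Suppose that $\pi$ is $\rho$-feasible for $\beta_{t_D}$. By Lemma 1, for every $k$,

$$\ell_k(\nu_t,\bar\pi)\le\frac{3\rho}{q(1-\omega)}+\frac1q\le\frac{5\rho}q .$$

Condition on $T=t$. If $Z$ first differs from $C$ at level $r$, then $Z_r$ agrees with $\bar C_r$ in at least $u_r/4$ places. It therefore pays at least $u_r/4$ in total on the $u_r$ constraints $(r,j,t_{r,j})$. So this event has probability at most $20\rho/q$. Summing over $r$ gives

$$P(Z=C\mid T=t)\ge1-20D\rho/q\ge3/4. \tag{2}$$

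On the other hand, $C_D$ is independent of $(X,Z,C_{<D})$, and these variables determine $T_{<D}$. The average of the left side of (2) over all $q^{u_D}$ values of $t_D$ is therefore at most $1/|\mathcal C_D|$. Markov's inequality completes the proof. □

### 4.3. Fixed features

The next lemma turns small corrections into exact equality of feature means.

**Lemma 3.** *Let $\mu_s$ be finitely many distributions. Let $e_s$ be signed measures of total mass zero such that $(\mu_s-e_s)f$ does not depend on $s$. Put $e=\sum_s|e_s|$, and let $\eta$ be its mass. Then*

$$\beta_s=\frac{\mu_s-e_s+e}{1+\eta}$$

*are distributions with a common feature mean. They satisfy $\beta_s\ge(1-\eta)\mu_s$ and $\mathrm{TV}(\beta_s,\mu_s)\le\eta$.*

**Proof.** The measure $e-e_s$ is non-negative and has mass $\eta$, and $ef$ does not depend on $s$. All the claims follow. □

**Proof of Theorem 1.** Use the small space, with $u=\lceil8\ln(mN^5)\rceil$ and $M=|\mathcal C_1|=mN^5$. Since $u+1\le43\ln(mN)$ and $q\le161\rho$, we have $q(u+1)\le N$. The number of states is $q^{4u+2}=(mN)^{O(\ln2\rho)}$.

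Let $U$ be the uniform law of $y$. For $c\in\mathcal C_1$ and $s\in\mathbb Z_q$, put

$$\psi_{c,s}(y)=\frac q2\,\#\{b\in\{0,1\}:i_c(1,b)=s\}-1 .$$

These functions have mean zero and squared norm at most $q$ in $L^2(U)$. For fixed $s$ they are orthogonal, by pairwise independence. Let $P_t(x,c)$ be the law of the root frame and $C_1$ given $T_1=t$. By Bayes' rule,

$$\nu_{t,s}(x,y)=U(y)\sum_cP_t(x,c)\big(1+\psi_{c,s}(y)\big).$$

Given $f$, let $\Pi_x$ be the orthogonal projection in $L^2(U)$ onto the span of the $m$ centred coordinates of $f(x,\cdot)$. Bessel's inequality, applied to each vector of an orthonormal basis of this span, gives

$$\sum_c\|\Pi_x\psi_{c,s}\|^2\le mq. \tag{3}$$

Define

$$e_{t,s}(x,y)=U(y)\sum_cP_t(x,c)\,(\Pi_x\psi_{c,s})(y).$$

This signed measure has mass zero. The function $\psi_{c,s}-\Pi_x\psi_{c,s}$ is orthogonal to the constants and to the coordinates of $f(x,\cdot)$. Hence $(\nu_{t,s}-e_{t,s})f=\nu_tf$ for every $s$.

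The average of $P_t$ over $t$ is the uniform law of $(x,c)$. By (3) and the Cauchy–Schwarz inequality, the average over $t$ of the mass of $\sum_s|e_{t,s}|$ is at most $q\sqrt{mq/M}\le1/q$. Fix a $t$ for which this mass is at most $1/q$.

Lemma 3 gives $q$ distributions $\beta_s$ with a common feature mean and $\mathrm{TV}(\beta_s,\nu_{t,s})\le1/q$. By Lemma 2 they are strictly feasible, and any policy is $\rho$-feasible for at most $2q/3$ of them. □

### 4.4. Small violations

**Proof of Theorem 2.** Let $\mathcal C$ be a maximal subset of $[0,1]^n$ with pairwise squared distances at least $20\epsilon n$, and put $M=|\mathcal C|$. The balls of radius $\sqrt{20\epsilon n}$ about its points cover the cube, and each has volume at most $(40\pi e\epsilon)^{n/2}$. Thus $M\ge(342\epsilon)^{-n/2}\ge4n$. For $c\in\mathcal C$, let $h_1(c),\dots,h_{2n}(c)$ list the numbers $c_j^2$ and $(1-c_j)^2$.

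*The model.* Let $S'$ be a Boolean cube with $M<|S'|\le2M$. Assign distinct non-constant characters $\chi_c:S'\to\{+1,-1\}$ to the points $c\in\mathcal C$. Put $S''=\{1,\dots,2n\}\times\{0,1\}$ and $S=S'\cup S''$, so that $M\le|S|\le3M$. The constraints are named $1,\dots,2n$, $+$ and $-$. The non-zero costs are as follows.

* In state $y\in S'$ the actions are the points $c\in\mathcal C$. Action $c$ costs $h_k(c)$ on each constraint $k\le2n$, and one on the constraint $\chi_c(y)$.
* In state $(k,b)\in S''$ the actions are $+$ and $-$. Each costs $2nb$ on constraint $k$, and one on the constraint of its own name.

Use the transitions of Section 4.1, with $\nu$ the average of the uniform laws on $S'$ and $S''$, and $\omega=\min\{\gamma,\epsilon/2\}$. All bounds equal $(1+2\epsilon)/(2(1-\gamma))$. Every load under $\nu$, or under a distribution on $S'$, is at most one.

*The two distributions.* Let $\Pi$ be the orthogonal projection onto the span of the centred features on $S'$, under the uniform law. Bessel's inequality gives a point $t\in\mathcal C$ with $\|\Pi\chi_t\|\le\sqrt{m/M}\le\epsilon/2$. For $\sigma=\pm$, define

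$$\mu_\sigma(y)=\frac{1+\sigma\chi_t(y)}{2|S'|},\qquad\mu_\sigma(k,1)=\frac{1-h_k(t)}{4n},\qquad\mu_\sigma(k,0)=\frac{h_k(t)}{4n}.$$

Apply Lemma 3 with $e_\sigma=\sigma\Pi\chi_t/(2|S'|)$ on $S'$ and $e_\sigma=0$ on $S''$. We obtain $\beta_+,\beta_-$ with equal feature means and $\eta\le\epsilon/2$. The density $\beta_\sigma/\nu$ has root mean square at most $\sqrt2+\epsilon$ on $S'$ and at most $\sqrt2$ on $S''$. This proves the last assertion of the theorem.

The SRP that plays $t$ on $S'$ and $-\sigma$ on $S''$ has load $1/2$ on each of the $2n+2$ constraints under $\mu_\sigma$. The mass added by Lemma 3 lies on $S'$. By Lemma 1, this SRP satisfies

$$(1-\gamma)S_k^{\beta_\sigma}\le\frac{1+\eta+\omega}{2}\le\frac{1+\epsilon}{2}.$$

Hence $\beta_\sigma$ is strictly feasible.

*Incompatibility.* Suppose that $\pi$ is $(1+\epsilon)$-feasible for $\beta_\sigma$. Lemmas 1 and 3 give, for every constraint $k$,

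$$2\ell_k(\mu_\sigma,\bar\pi)\le\frac{(1+\epsilon)(1+2\epsilon)}{1-\epsilon}\le1+5\epsilon. \tag{4}$$

Let $Z$ be the action of $\bar\pi$ at a state drawn from $\mu_\sigma$ conditioned on $S'$. For $k\le2n$, (4) says that $Eh_k(Z)\le h_k(t)+5\epsilon$. The identity

$$(1-t_j)z^2+t_j(1-z)^2=(z-t_j)^2+t_j(1-t_j)$$

then yields $E(Z_j-t_j)^2\le5\epsilon$ for each $j$. By the separation of $\mathcal C$, we have $P(Z=t)\ge3/4$. When $Z=t$, a unit of cost falls on the constraint $\sigma$.

Let $P_\sigma$ be the probability that $\bar\pi$ plays $\sigma$ at a state drawn from $\mu_\sigma$ conditioned on $S''$. Inequality (4) for the constraint $\sigma$ gives $3/4+P_\sigma\le1+5\epsilon$, so $P_\sigma<1/2$. But $\mu_+$ and $\mu_-$ agree on $S''$, so $P_++P_-=1$. Thus $\pi$ cannot be $(1+\epsilon)$-feasible for both signs. □

### 4.5. Adaptively chosen features

We now need corrections that preserve the answers already given.

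**Lemma 4.** *Let $\mathcal F$ be a linear space of functions on $S$ that contains the constants, and let $\beta,\mu$ be distributions. There is a distribution $\beta'$ with $\beta'h=\beta h$ for all $h\in\mathcal F$ and*

$$\mathrm{TV}(\beta',\mu)\le\max_{h\in\mathcal F}|\beta(h>0)-\mu(h>0)|.$$

**Proof.** Let $\beta'$ range over the distributions that agree with $\beta$ on $\mathcal F$. By the minimax theorem,

$$\min_{\beta'}\mathrm{TV}(\beta',\mu)=\max_{\psi\in[0,1]^S}\Big(\min_{\beta'}\beta'\psi-\mu\psi\Big).$$

By linear programming duality, the inner minimum equals $\beta h$ for some $h\in\mathcal F$ with $h\le\psi$. Since $h\le h^+\le\psi\le1$,

$$\beta h-\mu\psi\le\beta h^+-\mu h^+=\int_0^1\big(\beta(h>s)-\mu(h>s)\big)\,ds .$$

Each function $h-s$ belongs to $\mathcal F$, which proves the claim. □

**Proof of Theorem 3.** Use the large space with $D=R+1$. At every level take $u_r=u=\lceil8\ln(6mN^3)\rceil$ and a code of size $M=6mN^3$. Since $u\le47\ln(mN)$, $q\le81D\rho$ and $D\le2R$, we have $Duq\le N$.

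*Choosing the answers.* Fix a scheme. For each sequence of keys $t$ we define distributions $\beta_r$, depending only on $t_{\le r}$. Put $\beta_1=\nu_{t_1}$. Given $\beta_r$ with $r\le R$, run the scheme on it for $r$ rounds. Let $\mathcal F_r$ be spanned by the coordinates of $f_1,\dots,f_r$ and all functions of $(\phi_1,\dots,\phi_r)$. Obtain $\beta_{r+1}$ from Lemma 4, applied to $\mathcal F_r$, $\beta_r$ and $\nu_{t_{\le r+1}}$.

Then $\beta_{r+1}$ and $\beta_r$ give the same first $r$ answers, and so lead to the same first $r+1$ questions. Consequently $\mathcal F_r$ depends only on $t_{<r}$. The triangle inequality gives

$$\mathrm{TV}(\beta_D,\nu_t)\le\sum_{r=1}^R\delta_r,\qquad\delta_r=\max_{h\in\mathcal F_r}\big|\nu_{t_{\le r}}(h>0)-\nu_{t_{\le r+1}}(h>0)\big|. \tag{5}$$

*Bounding $E\delta_r$.* In this step we condition throughout on $T_{<r}$, which fixes $\mathcal F_r$. For each of the $J=q^{2u}$ pairs $(t_r,t_{r+1})$, choose a set $\{h>0\}$ that attains $\delta_r$. Let $F$ record which of these sets contain $X$.

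For a fixed value of $(\phi_1,\dots,\phi_r)$, the sets are given by $J$ affine inequalities in $(f_1,\dots,f_r)\in\mathbb R^{rm}$. These have at most $\sum_{l\le rm}\binom Jl\le(J+1)^{rm}$ membership patterns. So $F$ takes at most $(2J+2)^{rm}\le q^{3urm}$ values, and its entropy is at most $3urm\ln q\le3mN$.

Let $G$ consist of $C_{<r}$ and the frame at that node. Let $\Xi_c$ be the frame at its child $c\in\mathcal C_r$. Given $G$, the $\Xi_c$ are independent and uniform. The pair $(C_r,C_{r+1})$ is uniform and independent of $(X,C_{<r})$. The key $T_r$ is a function of $(G,C_r)$, while $T_{r+1}=\Xi_{C_r}[\bar C_{r+1}]$ is independent of $(G,C_r)$. Writing $I$ for mutual information, we obtain

$$I(F;T_{r+1}\mid T_r)\le I(F;T_{r+1}\mid G,C_r)\le\frac1M\sum_cI(F;\Xi_c\mid G)\le\frac{3mN}M .$$

The last step uses the independence of the $\Xi_c$, which bounds the sum by the entropy of $F$.

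By the choice of the sets, $\delta_r$ is at most the total variation distance between the law of $F$ given $T_r$ and its law given $(T_r,T_{r+1})$. Pinsker's and Jensen's inequalities now give

$$E\delta_r\le\sqrt{3mN/(2M)}=1/(2N).$$

*The family.* The sum in (5) has expectation at most $R/(2N)\le1/(2q)$. Fix $t_1,\dots,t_R$ for which its conditional expectation obeys the same bound. For at least half the values of $t_D$ we then have $\mathrm{TV}(\beta_D,\nu_t)\le1/q$. Take the corresponding distributions $\beta_D$. They all give the same $R$ answers as $\beta_R$. By Lemma 2 they are strictly feasible, and any policy is $\rho$-feasible for at most a fraction $8/(3M)\le1/N$ of them. □

### 4.6. The upper bounds

Let $\Delta$ be the probability simplex in $\mathbb R^N$, and put $s(\pi)=(S_k^\beta(\pi)/\alpha_k)_k$. In both parts we construct a list of policies that does not depend on $\beta$, and take their functions $W_k^\pi$ as the features. The critic then represents the listed policies exactly, and $\beta f$ determines their vectors $s(\pi)$.

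**Proof of Theorem 4(a).** Put $x=\rho/(\rho-1)$ and $L=\lceil N^2/(\rho-1)\rceil$. Let $\lambda$ be uniform on $\Delta$. For $l\in\{0,\dots,L\}^N$ with $\|l\|_1\le L+N$,

$$P\Big(\lambda\ge\frac l{\rho L}\Big)=\Big(1-\frac{\|l\|_1}{\rho L}\Big)^{N-1}\ge\Big(\frac{1-1/N}{x}\Big)^{N-1}\ge\frac{x^{1-N}}e,$$

where vectors are compared coordinatewise. By a union bound over $l$, some set $\Lambda\subset\Delta$ of at most $\lceil e\,x^{N-1}N\ln(L+1)\rceil$ points contains such a $\lambda$ for every $l$. Since $\ln(L+1)\le\ln(N^2x)\le Nx$, we have $|\Lambda|\le3N^2x^N$. Taking $l=\lceil Lw\rceil$ shows that each $w\in\Delta$ satisfies $w\le\rho\lambda$ for some $\lambda\in\Lambda$.

For $\lambda\in\Lambda$, list a stationary deterministic policy $\pi_\lambda$ that is optimal from every state for the cost $\sum_k\lambda_kg_k/\alpha_k$. If $\beta$ is feasible, then $\lambda^\top s(\pi_\lambda)\le1$. The costs are non-negative, so for each $w\in\Delta$ some listed policy has $w^\top s(\pi_\lambda)\le\rho$.

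By the minimax theorem, some convex combination of the vectors $s(\pi_\lambda)$ has all coordinates at most $\rho$. Its weights can be computed from $\beta f$, and they define the required mixture. There are $N|\Lambda|$ features. □

**Proof of Theorem 4(b).** Put $H=1/(1-\gamma)$ and $\tau=1/(2H\ln A)$. For $w\in[0,1]^N$, let $Q_w$ be the optimal action-value function for the cost $\sum_kw_kg_k/\alpha_k$. Let $\pi^w(i,a)$ be proportional to $\exp(-Q_w(i,a)/\tau)$. Under this law, the mean of $Q_w(i,\cdot)$ exceeds its minimum by at most $\tau\ln A$. For feasible $\beta$ it follows that

$$w^\top s(\pi^w)\le\|w\|_1+H\tau\ln A=\|w\|_1+\tfrac12. \tag{6}$$

Also $|Q_w-Q_{w'}|\le B\|w-w'\|_1$, so in every state the action laws differ by at most $2B\|w-w'\|_1/\tau$ in $\ell_1$. The performance difference identity gives

$$|s_k(\pi^w)-s_k(\pi^{w'})|\le4H^2B^2\ln A\,\|w-w'\|_1. \tag{7}$$

For $\lambda\in\Delta$, put $w_k(\lambda)=\max\{\lambda_k,1/r\}$. By (6), $\lambda^\top s(\pi^{w(\lambda)})\le3/2+N/r$. Hence every $\lambda$ belongs to the closed set

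$$F_k=\{\lambda\in\Delta:s_k(\pi^{w(\lambda)})\le3/2+N/r\}$$

for some $k$ with $\lambda_k>0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this property have a common point $\lambda$.

Fewer than $r$ coordinates of $w(\lambda)$ exceed $1/r$. Round these up to multiples of $1/L$. By (7), each $s_k$ changes by at most $1/2$, so the resulting SRP is $(2+N/r)$-feasible. At most $(NL+1)^r\le(2NL)^r$ rounded vectors can arise. List their policies, and use $\beta f$ to select one that minimizes $\max_ks_k$. □

**Proof of Corollary 1.** Put $x=\rho/(\rho-1)$, so that $1/\rho\le\ln x\le1/(\rho-1)$. In the stated range, $N\ln x\ge K\ln N$. Theorem 4(a) therefore gives $\ln m^*=O(N\ln x)$.

For large $K$, Theorem 1 gives

$$\ln m^*\ge N/(7000\rho)-\ln N=\Omega(N/\rho).$$

This is $\Omega(N\ln x)$ when $\rho-1\ge342^{-2}$. If instead $\epsilon=\rho-1<342^{-2}$, Theorem 2 gives $m^*\ge\epsilon^{3-n/4}$, and again $\ln m^*=\Omega(N\ln x)$.

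For the second assertion, the lower bound follows from Theorem 1 and $\rho\ge1$. If $m\ge N^4$ and $N\ge9$, then $m/(3N^3)\ge m^{1/8}$, so Theorem 4(a) applies with $\rho=1+8N/\ln m$. For $N<9$, use the factor $N$ from Section 2. □

## 5. Conclusions

When the initial distribution is seen only through a linear critic whose features are chosen without it, the best worst-case violation factor improves only logarithmically with the number of features. Polynomially many features leave a factor of order at least $N/\ln N$. A constant factor takes exponentially many, and these suffice when mixtures are allowed. A worst-case guarantee on the true constraints for an algorithm such as that of [3] therefore needs a very large critic, assumptions on the model, or further access to the initial distribution.

We have not determined the constant in the exponent. We have also not determined whether the model-dependent factor in Theorem 4(b) is needed for SRPs, and we claim tightness only for fixed linear features.
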